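# Anonymous Bundle Prices Cost a Logarithmic Factor in Bayesian Combinatorial Auctions with Independent Valuations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wurman and Wellman showed that, when valuations are known, every efficient allocation of discrete items is supported by anonymous bundle prices. We determine, up to a constant factor, how much of this efficiency can be guaranteed when valuations are private and agents are strategic. Let $m$ agents have arbitrary monotone valuations over $n$ items, drawn independently from known distributions with finite means. We prove that there is a randomized, Bayesian incentive compatible auction that always ends at anonymous prices at which every agent receives a most preferred bundle, and whose expected welfare is within a factor $O(\log\min(m,n))$ of the optimum. For some independent distributions, every such auction loses a factor $\Omega(\log\min(m,n))$. Our auction uses one round of non-binding messages to choose lots and reserve prices. It is obtained from a fixed point theorem, and we do not claim that it is computationally efficient.

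**Categories and Subject Descriptors**

J.4 [Social and Behavioral Sciences]: Economics

**Keywords**

Combinatorial auctions, anonymous prices, envy-freeness, Bayesian incentive compatibility.

## 1. INTRODUCTION

Consider a regulator that sells spectrum licenses in packages and then publishes the results. A carrier will object if it finds that a rival bought, at a low price, a package that it would rather have had. The regulator would like to publish a single list of package prices from which every carrier, winner or loser, would choose exactly what it received.

Wurman and Wellman [24] proved that such a list exists for every efficient allocation, whatever the complementarities, and built the AkBA family of progressive auctions around it. Their prices are computed from bids. They support the agents' true preferences only to the extent that the bids reflect those preferences, and the same paper exhibits profitable manipulations of AkBA.

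The Generalized Vickrey Auction (GVA) has the opposite defect. In Table 1 it charges agent 1 three and agent 2 nothing, for items that both regard as interchangeable. More generally, on the unrestricted domain no Groves mechanism always avoids envy [21].

| | A | B | AB |
|---|---|---|---|
| Agent 1 | 4* | 4 | 4 |
| Agent 2 | 3 | 3* | 6 |

Table 1: An example in which GVA payments are not anonymous equilibrium prices. Asterisks mark an efficient allocation.

How efficient can an auction be if the agents are strategic and its final prices must always be anonymous equilibrium prices for their *true* valuations? Selling all $n$ items as one lot by a second-price auction meets both requirements, but with $m$ agents it can lose a factor $\min(m,n)$. To our knowledge, no subpolynomial guarantee was known for general valuations.

We answer the question for independent valuations with known distributions: the worst-case loss is a factor $\Theta(\log\min(m,n))$. Valuations may mix substitutes and complements freely, and the distributions may be discrete or continuous, provided their means are finite. Bayesian incentive compatibility is exact, and the price equilibrium holds in every realization. If all positive values lie between $1$ and $K$, the loss is $O(1+\log K)$, however large the market.

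The usual methods of Bayesian mechanism design charge an agent for its report, or exclude it from the sale [2, 16]. Anonymous prices leave little room for either, because an offer made to one agent is made to all. We therefore let the agents choose the lots through messages that commit them to nothing. This raises three difficulties. Useful lots may go unproposed because no agent can bring them about alone. Many agents may imitate a rare, influential type. Finally, many agents may support a collection of lots because they all want the same one. We handle the first by mixing the messages with decoys drawn from the prior, the second by discounting common messages, and the third with reserve prices.

Section 2 presents the model. Section 3 constructs the auction and proves its guarantee. Section 4 proves the matching lower bound, and Section 5 discusses related work.

## 2. MODEL

There is a set $\mathcal I$ of $m$ agents and a set $\mathcal J$ of $n$ items. Let $d=\min(m,n)$. A *valuation* assigns a value $v(b)$ to each bundle $b\subseteq\mathcal J$, is monotone under inclusion, and has $v(\emptyset)=0$. The valuations form a closed subset $\mathcal V$ of a Euclidean space.

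Agents are risk neutral and have quasilinear utility. Agent $i$ privately draws $v_i$ from a Borel distribution $F_i$ on $\mathcal V$. Throughout, the draws are independent, the distributions are known to the agents and the auctioneer, and $\mathbb E\,v_i(\mathcal J)<\infty$.

An *allocation* $f$ gives the agents disjoint bundles $f_i$, and its *welfare* is $\sum_i v_i(f_i)$. Let $V(v)$ be the largest welfare at the profile $v$, and let $\overline V=\mathbb E\,V(v)$.

A *price lattice* $\pi$ assigns a price $\pi_b$ to every bundle, is monotone, and has $\pi_\emptyset=0$. Agent $i$ pays $\pi_{f_i}$. Following [24], the pair $(f,\pi)$ is a *nonlinear-price equilibrium* for $v$ if

$$v_i(f_i)-\pi_{f_i}=\max_{b\subseteq\mathcal J}\,[v_i(b)-\pi_b]\qquad\text{for all } i. \tag{1}$$

Thus no agent envies another, no agent pays more than its value, and losers pay nothing. As in [24], each agent buys one bundle, and there is no optimality condition for the seller. Items may remain unsold.

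A *direct auction* maps reported valuations to a random pair $(f,\pi)$. We call it *admissible* if it has two properties.

1. For all reports and all outcomes of its random choices, $(f,\pi)$ is a nonlinear-price equilibrium for the reports.
2. It is *Bayesian incentive compatible*: for every $i$ and $v_i$, reporting $v_i$ maximizes agent $i$'s expected utility when the others report truthfully.

For $\tau>0$, let $N_\tau(v)$ be the largest number of agents that can simultaneously receive value at least $\tau$. Then $N_\tau\le d$, and

$$\tau N_\tau(v)\le V(v)\le\int_0^\infty N_u(v)\,du. \tag{2}$$

The second inequality follows by counting the agents whose value in an efficient allocation is at least $u$.

## 3. AN AUCTION WITH ANONYMOUS PRICES

For each base price $t>0$, we construct an admissible auction whose expected welfare is at least a constant times $t\,\mathbb E N_{2t}$. The logarithm enters only when we choose $t$.

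### 3.1 Construction

The *label* of a valuation $v$ is the family $\chi(v)=\{b: v(b)\ge 2t\}$. Let $D_i$ be the distribution of $\chi(v_i)$, and let $\mathcal L_i$ be the finite set of labels with $D_i(\ell)>0$.

A *plan* $\omega$ consists of a set $I\subseteq\mathcal I$, possibly empty, and a label $\ell_i(\omega)\in\mathcal L_i$ for each $i\in I$. For each plan, fix a largest set $T(\omega)\subseteq I$ for which there are pairwise disjoint bundles

$$b_x(\omega)\in\ell_x(\omega),\qquad x\in T(\omega),$$

and fix such bundles. They are the *lots* of $\omega$, and $h(\omega)=|T(\omega)|$ is their number. Although lots are indexed by agents, anyone may buy any lot.

A *message* of agent $i$ contains a label from $\mathcal L_i$. In addition, for each plan $\omega$ with $i\in T(\omega)$, it either passes, or *endorses* $\omega$ and names one of its lots. The set $\mathcal M_i$ of messages is finite. A *strategy* $\sigma_i$ is a joint distribution on $\mathcal V\times\mathcal M_i$ with first marginal $F_i$ [18].

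The auction has two sets of parameters, which Lemma 2 will determine. One is a reserve price $z_x(\omega)\ge t$ for each lot of each plan. The other is an anticipated strategy profile $\sigma$.

Write $\sigma_i(\ell)$ for the probability that $i$ sends label $\ell$. For $i,x\in T(\omega)$, write $\sigma_i(\omega,x)$ for the probability that $i$ sends label $\ell_i(\omega)$ and names lot $x$ of $\omega$. Let $\sigma_i(\omega)=\sum_x\sigma_i(\omega,x)$. Define

$$\gamma_i(\ell)=\frac{D_i(\ell)}{D_i(\ell)+\sigma_i(\ell)},\qquad
p_i(\omega)=\frac{D_i(\ell_i(\omega))+\sigma_i(\omega)}{D_i(\ell_i(\omega))+\sigma_i(\ell_i(\omega))}. \tag{3}$$

The auction proceeds in three steps.

**Step 1.** Collect the messages and form an *entry* $a_i$ for each agent, independently. With probability $1/2$ the entry is *real* and equals the agent's message. Otherwise it is a *decoy*: its label is drawn from $D_i$, and it endorses every plan with $i\in T(\omega)$, naming lot $i$. For the analysis, $a_i$ also records whether it is real, but the remaining steps do not use this.

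When the agents follow $\sigma$, the quantities in (3) are conditional probabilities. Given that entry $i$ has label $\ell$, it is a decoy with probability $\gamma_i(\ell)$. Given that it has label $\ell_i(\omega)$, it endorses $\omega$ with probability $p_i(\omega)\ge\gamma_i(\ell_i(\omega))>0$.

**Step 2.** Let $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$ be the labels of the entries. Let $\mu_{\boldsymbol\ell}$ be the distribution of the plan obtained by including each agent $i$, with its label $\ell_i$, independently with probability $\gamma_i(\ell_i)/4$. Put

$$X_i(a_i,\omega)=\frac{\mathbf 1[a_i\text{ endorses }\omega]}{p_i(\omega)}.$$

Select a plan $\omega$ with probability proportional to its *weight*

$$\mu_{\boldsymbol\ell}(\omega)\prod_{i\in T(\omega)}\Big(\tfrac12+2X_i(a_i,\omega)\Big). \tag{4}$$

Let $Z(a)>0$ denote the sum of the weights.

**Step 3.** Collect valuations, and sell the lots $b_x$ of the selected plan at its reserves $z_x$ by the following *lot auction*. All agents take part, whatever happened to their messages.

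Call lot $x$ *acceptable* to $i$ if $v_i(b_x)\ge z_x$. Choose a matching of agents to acceptable lots that maximizes the total of $v_i(b_x)-z_x$. Break ties in favor of larger matchings, and then by a fixed order. Let $G(v)$ be the maximum total, and put

$$s_i(v)=G(v)-G(v_{-i}).$$

An agent $i$ matched to $x$ receives $b_x$ and pays $v_i(b_x)-s_i$. An unmatched agent has $s_i=0$, receives nothing, and pays nothing. Finally, announce

$$\pi_b=\max\Big\{0,\ \max_i\,[v_i(b)-s_i]\Big\}. \tag{5}$$

This is the rule by which Wurman and Wellman extend prices to unassigned bundles.

### 3.2 Properties

The lot auction is the GVA for an assignment problem with net values $\max\{0,v_i(b_x)-z_x\}$. Truthful bidding in it is therefore a dominant strategy, and yields surplus $s_i$. The function $s_i$ is Lipschitz in the valuations and reserves. It lies between $0$ and $v_i(\mathcal J)$, and it vanishes if no lot is acceptable to $i$.

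We use Leonard's theorem [17] that, in an assignment problem, the GVA surpluses are the agents' surpluses at the minimal competitive prices. Here this means that there are prices $z'_x\ge z_x$ with $s_i\ge v_i(b_x)-z'_x$ for all $i$ and $x$, with equality on matched pairs.

**LEMMA 1.** *The lot auction has the following properties.*

*(a) Its allocation and the lattice (5) form a nonlinear-price equilibrium for the bids. The price of each sold lot equals its buyer's payment and is at least its reserve.*

*(b) The number of lots sold is at least half the size of any matching of agents to acceptable lots.*

*(c) If lot $x$ is unsold at $v$, then $s_i(w,v_{-i})\ge w(b_x)-z_x$ for every agent $i$ and valuation $w$.*

PROOF. The lattice (5) is monotone and has $\pi_\emptyset=0$. By Leonard's theorem, it prices each sold lot $x$ at $z'_x$, which is the payment. Also $v_i(b)-\pi_b\le s_i$ for all $b$, with equality at the bundle that $i$ receives. This proves (a). The tie-breaking rule makes the matching maximal, which gives (b).

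For (c), it suffices to find an optimal matching for $v_{-i}$ that leaves $x$ unsold. Let $M$ be the matching chosen at $v$, and let $M'$ be optimal for $v_{-i}$. Suppose $M'$ covers $x$. The component $P$ of $M\triangle M'$ containing $x$ is then a path that starts at $x$. Every agent on it is reached by an edge of $M'$, so $i$ is not on it.

Hence $M\triangle P$ and $M'\triangle P$ are matchings for $v$ and $v_{-i}$, respectively. Their combined total equals that of $M$ and $M'$, so both are optimal. The second leaves $x$ unsold. □

We now choose the parameters. For $i,x\in T(\omega)$, define

$$\rho_i(\omega,x)=\frac{\sigma_i(\omega,x)}{D_i(\ell_i(\omega))+\sigma_i(\omega)},\qquad c_x(\omega)=\sum_{i\in T(\omega)}\rho_i(\omega,x).$$

Given that entry $i$ has label $\ell_i(\omega)$ and endorses $\omega$, it is real and names $x$ with probability $\rho_i(\omega,x)$. We call $c_x(\omega)$ the *congestion* of lot $x$. A message is *sincere* if every lot it names is acceptable to its sender. Sincerity places no restriction on the label or on passing.

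**LEMMA 2.** *There are parameters $(\sigma,z)$ with the following properties.*

*(a) For each $i$, almost surely under $\sigma_i$, the message is sincere and is a best response to $\sigma_{-i}$, given truthful bidding in Step 3.*

*(b) Every lot has $c_x(\omega)\le16$, with equality if $z_x(\omega)>t$.*

PROOF. Choose $\bar z>t$ so large that

$$\sum_i\frac{\Pr[v_i(\mathcal J)\ge\bar z]}{\min_{\ell\in\mathcal L_i}D_i(\ell)}<16. \tag{6}$$

Restrict the reserves to $[t,\bar z]$. Each agent's set of strategies is convex, tight, and weakly closed. The parameters therefore range over a convex set that is compact and metrizable in the weak topology.

Let $U_i(v_i,a;\sigma,z)$ be the expected surplus of agent $i$ with valuation $v_i$ and message $a$, when the parameters are $(\sigma,z)$ and the others follow $\sigma_{-i}$. This function is jointly continuous in $(v_i,\sigma,z)$. Indeed, the denominators in (3) are bounded away from zero, so the selection probabilities are continuous functions of finitely many message probabilities. Moreover, $s_i$ is Lipschitz, it is bounded for fixed $v_i$, and products of weakly convergent measures converge weakly.

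Let $\Gamma_i(v_i;\sigma,z)$ be the set of sincere messages that maximize $U_i$ over all of $\mathcal M_i$. This correspondence has a closed graph. To see that it is nonempty, take any maximizer, and suppose it names an unacceptable lot of $\omega$.

- If $\omega$ has an acceptable lot, name that lot instead. With the parameters fixed, names do not affect the outcome.
- Otherwise, pass on $\omega$. This weakly lowers the weight of $\omega$ and changes no other weight, so every other plan becomes weakly more likely. The agent's surplus is zero under $\omega$ and nonnegative under every other plan, so $U_i$ does not fall.

Repeating these changes produces a sincere maximizer.

Now map $(\sigma,z)$ to the set of all $(\hat\sigma,\hat z)$ such that each $\hat\sigma_i$ is a strategy supported on the graph of $\Gamma_i(\cdot\,;\sigma,z)$, and

$$\hat z_x(\omega)\in\begin{cases}\{t\}&\text{if }c_x(\omega)<16,\\ [t,\bar z]&\text{if }c_x(\omega)=16,\\ \{\bar z\}&\text{if }c_x(\omega)>16.\end{cases}$$

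The values of this correspondence are convex. They are nonempty, since taking the first message of $\Gamma_i$ in a fixed order is a Borel selection. The graph is closed: congestion is continuous in $\sigma$, the graph of $\Gamma_i$ is closed, and each point in the support of a weak limit is a limit of points in the supports of the approximating measures.

A correspondence with these properties on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point [12]. A fixed point satisfies (a). If it had $c_x(\omega)>16$, then $z_x(\omega)=\bar z$, and sincerity together with (6) would give $c_x(\omega)<16$. Thus $c_x(\omega)\le 16$, and strict inequality forces $z_x(\omega)=t$. □

Fix these parameters. By changing the conditional distribution $\sigma_i(\cdot\mid v_i)$ on a null set, we may assume that it is supported on $\Gamma_i(v_i;\sigma,z)$ for every $v_i\in\mathcal V$. Let $\mathcal A_t$ be the direct auction that draws each agent's message from this distribution, conditioned on its report, and uses the reports as bids in Step 3.

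**THEOREM 1.** *The auction $\mathcal A_t$ is admissible.*

PROOF. The equilibrium condition is Lemma 1(a). A false report affects both an agent's message and its bid. Whatever the message, the true valuation is an optimal bid. Given that bid, a true report produces an optimal message. □

It remains to bound the welfare, although we know almost nothing about the equilibrium messages. We show that the total weight $Z$ is large, and that little of it can come from plans that lack both useful decoys and varied real support.

In the next two lemmas, fix the labels $\boldsymbol\ell$ of the entries and condition on them. The entries are then independent, with a joint distribution $\nu$. Write $\mu=\mu_{\boldsymbol\ell}$ and $\gamma_i=\gamma_i(\ell_i)$. For $\omega$ in the support of $\mu$ and $i\in T(\omega)$,

$$\mathbb E_\nu X_i(a_i,\omega)=1,\qquad 0\le X_i(a_i,\omega)\le1/\gamma_i. \tag{7}$$

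The first lemma adapts the planting argument of Mossel et al. [19].

**LEMMA 3.** $\ \mathbb E_\nu\ln Z(a)\ge(\ln2)\,\mathbb E_\mu h(\omega)$.

PROOF. Define

$$L(a,\omega)=\prod_{i\in T(\omega)}X_i(a_i,\omega),\qquad Z_0(a)=\sum_\omega\mu(\omega)\,2^{h(\omega)}L(a,\omega).$$

Draw $a\sim\nu$ and $\omega\sim\mu$ independently, and let $I$ be the set of agents included in $\omega$. Obtain $a'$ from $a$ by independently redrawing each entry $i\in T(\omega)$, conditioned on endorsing $\omega$. The pair $(\omega,a')$ has probability $\mu(\omega)L(a',\omega)\nu(a')$. Hence

$$\mathbb E\,\frac{2^{h(\omega)}}{Z_0(a')}=\nu\{Z_0>0\}\le1.$$

By Jensen's inequality, $\mathbb E\ln Z_0(a')\ge(\ln2)\,\mathbb E_\mu h$.

Only entries in $I$ were redrawn, so (7) gives

$$Z_0(a')\le\sum_{\omega'}\mu(\omega')\prod_{i\in T(\omega')}\Big(2X_i(a_i,\omega')+\frac{2\cdot\mathbf 1[i\in I]}{\gamma_i}\Big).$$

The events $\{i\in I\}$ are independent of each other and of $a$, and have probabilities $\gamma_i/4$. The expectation of the right side, given $a$, is therefore exactly $Z(a)$. Jensen's inequality now gives $\mathbb E\ln Z_0(a')\le\mathbb E\ln Z(a)$. □

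Let $g(a,\omega)$ be the number of $i\in T(\omega)$ such that entry $i$ is a decoy and $z_i(\omega)=t$. Let $y(a,\omega)$ be the number of distinct lots of $\omega$ named by real entries.

**LEMMA 4.** *For every $\omega$ in the support of $\mu$,*

$$\mathbb E_\nu\Big[16^{-g(a,\omega)}\,e^{-44\,y(a,\omega)}\prod_{i\in T(\omega)}\big(\tfrac12+2X_i(a_i,\omega)\big)\Big]\le1.$$

PROOF. Suppress $\omega$ from the notation. The case $h=0$ is trivial, so let $h\ge1$. Since $\sum_xc_x\le h$, Lemma 2(b) shows that at most $h/16$ lots have a reserve above $t$.

For $Y\subseteq T$, let $E_Y$ be the event that no real entry names a lot of $\omega$ outside $Y$. The random variable

$$Q_Y=16^{-g}\,\mathbf 1[E_Y]\prod_{i\in T}\big(\tfrac12+2X_i\big)$$

is a product of independent factors, one for each $i\in T$. We have

$$\mathbb E\big[X_i\mathbf 1[a_i\text{ is a decoy}]\big]\le1,\qquad \mathbb E\big[X_i\mathbf 1[a_i\text{ is real and names }x]\big]=\rho_i(x).$$

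Thus the expectation of factor $i$ is at most

$$\frac12+\frac2{16}+2\cdot\mathbf 1[z_i>t]+2\sum_{x\in Y}\rho_i(x).$$

Every congestion is at most $16$, so the average of these bounds over $i\in T$ is at most $\frac34+32|Y|/h$. By the inequality of arithmetic and geometric means,

$$\mathbb E\,Q_Y\le\Big(\frac34+\frac{32|Y|}{h}\Big)^h\le\Big(\frac34\Big)^he^{128|Y|/3}.$$

Finally, $e^{-44y}\le\sum_Ye^{-44|Y|}\mathbf 1[E_Y]$, because one choice of $Y$ is the set of lots named by real entries. The expectation in the lemma is therefore at most

$$\Big(\frac34\Big)^h\sum_{Y\subseteq T}e^{-4|Y|/3}=\Big(\frac34\big(1+e^{-4/3}\big)\Big)^h\le1,$$

since $e^{-4/3}<1/3$. □

**THEOREM 2.** *For every $\tau>0$, the expected welfare of $\mathcal A_{\tau/2}$ is at least $\tau\,\mathbb EN_\tau/2100$.*

PROOF. Let $t=\tau/2$ and let $W$ be the expected welfare. From now on, $g$ and $y$ are evaluated at the plan that the auction selects. By (4) and Lemma 4,

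$$\mathbb E\big[Z\cdot16^{-g}e^{-44y}\mid\boldsymbol\ell\big]\le\sum_\omega\mu_{\boldsymbol\ell}(\omega)=1.$$

Apply Jensen's inequality and Lemma 3, and then average over $\boldsymbol\ell$. This gives

$$(\ln16)\,\mathbb Eg+44\,\mathbb Ey\ \ge\ \mathbb E\ln Z\ \ge\ (\ln2)\,\mathbb E_{\boldsymbol\ell}\,\mathbb E_{\mu_{\boldsymbol\ell}}h.$$

In the last expectation, each agent $i$ is independently included with label $\ell$ with probability

$$\frac{D_i(\ell)+\sigma_i(\ell)}2\cdot\frac{\gamma_i(\ell)}4=\frac{D_i(\ell)}8.$$

The plan is thus distributed as if we drew fresh valuations and kept each agent, with its true label, with probability $1/8$. In expectation this keeps one eighth of a largest set of agents that can simultaneously receive value at least $\tau$. Consequently

$$(\ln16)\,\mathbb Eg+44\,\mathbb Ey\ge\frac{\ln2}8\,\mathbb EN_\tau. \tag{8}$$

Let $S$ be the set of lots sold. Revenue is at least $t|S|$, and surpluses are nonnegative. Real entries are sincere, and each names at most one lot of the selected plan. So there is a matching of $y$ agents to acceptable lots. By Lemma 1(b),

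$$W\ge t\,\mathbb E|S|\ge\tfrac t2\,\mathbb Ey. \tag{9}$$

To bound $g$, generate the label of decoy $i$ as $\chi(\tilde v_i)$, where $\tilde v_i$ is an independent draw from $F_i$. Agent $i$ could deviate by sending the decoy message with label $\chi(v_i)$. Compare two situations, each of probability $1/2$:

- agent $i$ deviates in this way, and its entry is real;
- agent $i$ follows $\sigma_i$, and its entry is a decoy.

The distribution of $(v_i,v_{-i},\omega)$ in the first equals that of $(\tilde v_i,v_{-i},\omega)$ in the second. The deviation is not profitable, and surplus is never negative. Hence agent $i$'s expected surplus in equilibrium is at least

$$\mathbb E\big[\mathbf 1[a_i\text{ is a decoy}]\;s_i(\tilde v_i,v_{-i})\big],$$

where $s_i$ refers to the lot auction of the selected plan.

Suppose $i$ is counted by $g$ and lot $i$ is not in $S$. That lot belongs to $\chi(\tilde v_i)$ and has reserve $t$, so Lemma 1(c) gives $s_i(\tilde v_i,v_{-i})\ge2t-t=t$. The total expected surplus is therefore at least $t\,\mathbb E[g-|S|]$. Adding the revenue gives

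$$W\ge t\,\mathbb Eg. \tag{10}$$

Substituting (9) and (10) into (8),

$$W\ge\frac{\ln2}{16\,(88+\ln16)}\;\tau\,\mathbb EN_\tau\ge\frac{\tau\,\mathbb EN_\tau}{2100}.\qquad\square$$

**THEOREM 3.** *For any independent distributions of monotone valuations with finite means, some admissible auction has expected welfare at least*

$$\frac{\overline V}{2200\,(1+\ln 2d)}.$$

*If all positive bundle values lie in $[1,K]$, the same holds with $\ln K$ in place of $\ln2d$.*

PROOF. Assume $\overline V>0$. Let $B=\sup_\tau\tau\,\mathbb EN_\tau$, which is positive and finite by (2). Let $A=\mathbb E\max_iv_i(\mathcal J)$. The lot auction with the single lot $\mathcal J$ and reserve zero is admissible and has expected welfare $A$. Together with Theorems 1 and 2, this gives an admissible auction with expected welfare

$$W\ge\max\{A,\ B/2150\}.$$

Since $\mathbb EN_\tau\le\min\{d,B/\tau\}$,

$$\int_0^{2B}\mathbb EN_\tau\,d\tau\le B\,(1+\ln2d).$$

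For $\tau>2B$, let $P_\tau=\Pr[\max_iv_i(\mathcal J)\ge\tau]$. Then $P_\tau\le\mathbb EN_\tau\le1/2$, and independence gives

$$\mathbb EN_\tau\le\sum_i\Pr[v_i(\mathcal J)\ge\tau]\le-\ln(1-P_\tau)\le2P_\tau.$$

The integral of $P_\tau$ is at most $A$. By (2),

$$\overline V\le B\,(1+\ln2d)+2A\le2200\,(1+\ln2d)\,W.$$

If positive values lie in $[1,K]$, then $N_\tau=N_1$ for $\tau\le1$ and $N_\tau=0$ for $\tau>K$. In that case (2) gives $\overline V\le B(1+\ln K)$. □

### 3.3 Example

Knowing the distributions is not enough to choose the lots in advance. Let $n=8m$. Each agent draws two items independently and uniformly, and has value one for bundles that contain both and zero for all others. An agent's items are wanted by nobody else with probability at least $1-4m/n=1/2$. Hence $\overline V\ge m/2$.

Suppose that the lots are fixed before the agents are consulted, and that lot $x$ contains a fraction $\phi_x$ of the items. It has value to some agent with probability at most $\min\{1,m\phi_x^2\}\le\sqrt m\,\phi_x$. The lot auction therefore has expected welfare at most $\sqrt m$. After one round of non-binding messages, the same lot auction has expected welfare $\Omega(m)$, by Theorem 2 with $\tau=1$.

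### 3.4 Discussion

The analysis does not require honest labels, or that agents endorse all the plans they like. It uses two facts about their behavior: they need not endorse a plan that offers them nothing, and they do at least as well as they would by acting like a decoy. If the selected plan rests on real endorsements, the reserves have spread these over many lots, and many lots sell. If it rests on decoys, then either their lots sell or the agents must be earning a comparable surplus already.

The guarantee concerns the truthful equilibrium of $\mathcal A_t$, and other equilibria may be worse. The parameters depend on the distributions, the set of plans is very large, and we give no efficient way to find the fixed point. We have not optimized the constants.

## 4. A MATCHING LOWER BOUND

The auction of Section 3 concentrates on one scale of values, and loses its logarithm by doing so. We show that this loss cannot be avoided. In the market below, identifying the high-value agents requires collecting a constant fraction of their value, while anonymity forces all winners to pay the same price.

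### 4.1 The Market

Fix an integer $q\ge2$. There are $q$ groups of $q$ agents, and $q^5$ items. A *committee* contains one agent from each group, so there are $q^q$ committees.

Give each committee a partition of the items into $q$ lots, in such a way that lots of different committees always intersect. Such partitions exist. If they are chosen independently and uniformly, two given lots of different committees are disjoint with probability $(1-q^{-2})^{q^5}\le e^{-q^3}$. There are fewer than $q^{2q+2}<e^{q^3}$ such pairs.

Agent $i$ in group $r\in\{1,\dots,q\}$ draws $\theta_i=\xi_i/r$, where the $\xi_i$ are independent and $\Pr[\xi_i>u]=u^{-2}$ for $u\ge1$. It has value $\theta_i$ for any bundle that contains a lot of a committee to which it belongs, and value zero for all other bundles.

### 4.2 Analysis

**THEOREM 4.** *For all $m$ and $n$ with $d\ge32$, there are independent distributions with finite means for which every admissible auction has expected welfare at most $380\,\overline V/\ln d$.*

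PROOF. Use the market above with $q=\lfloor d^{1/5}\rfloor$, adding worthless items and agents with zero valuations as needed. Let $\eta_r$ be the largest $\theta_i$ in group $r$, and let $H_q=\sum_{r\le q}1/r$.

*The optimum.* The top agents of the groups form a committee and can all be served. In each group, the largest $\xi_i$ is at least $\sqrt q$ with probability $1-(1-1/q)^q\ge1/2$. Hence

$$\overline V\ge\tfrac12\sqrt q\,H_q. \tag{11}$$

*Revenue.* Consider any nonlinear-price equilibrium, and call an agent *served* if it receives positive value. The bundle of each served agent contains a lot of one of that agent's committees. These lots are disjoint, so they belong to a single committee, which contains all the served agents.

It follows that at most one agent per group is served. It also follows that each served agent values the bundles of all served agents equally, so by (1) they all pay the same price. Unserved agents pay nothing. The revenue $R$ is therefore at most $\max_jj\,\eta_{(j)}$, where $\eta_{(j)}$ is the $j$th largest of the $\eta_r$.

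For $u>0$, a union bound within group $r$ gives

$$\Pr\big[\eta_r\ge u\sqrt q/j\big]\le\min\big\{1,(j/(ur))^2\big\}.$$

The sum of these bounds over $r$ is at most the corresponding integral over $(0,\infty)$, which is $2j/u$. The groups are independent, so

$$\Pr\big[j\,\eta_{(j)}\ge u\sqrt q\big]\le\frac{(2j/u)^j}{j!}\le\Big(\frac{2e}u\Big)^j.$$

For $j=1$ we use instead the bound $\sum_r(ur)^{-2}\le2/u^2$. Summing over $j$ gives $\Pr[R\ge u\sqrt q]\le62/u^2$ for $u\ge11$. Thus

$$\mathbb ER\le\big(11+\tfrac{62}{11}\big)\sqrt q\le17\sqrt q. \tag{12}$$

*Incentives.* Take an admissible auction with expected welfare $W$. For agent $i$ in group $r$, let $\alpha_i(\theta)$ be the probability that it is served when $\theta_i=\theta$, and let $U_i(\theta)$ be its expected surplus. Bayesian incentive compatibility implies [20] that $\alpha_i$ is nondecreasing and

$$U_i(\theta)=U_i(1/r)+\int_{1/r}^\theta\alpha_i(u)\,du.$$

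Prices are nonnegative, so $U_i(1/r)\le\alpha_i(1/r)/r\le\mathbb E\,\alpha_i(\theta_i)/r$. For $u\ge1/r$, the probability $\Pr[\theta_i>u]$ equals $u/2$ times the density of $\theta_i$ at $u$. Therefore

$$\mathbb E\,U_i(\theta_i)\le\frac{\mathbb E\,\alpha_i(\theta_i)}r+\frac12\,\mathbb E[\theta_i\alpha_i(\theta_i)].$$

Sum over the agents, recalling that at most one in each group is served. This gives $W-\mathbb ER\le H_q+W/2$. By (12) and $H_q\le2\sqrt q$,

$$W\le2\,\mathbb ER+2H_q\le38\sqrt q.$$

Comparing with (11), $W\le76\,\overline V/H_q$. Finally, $H_q\ge\ln(q+1)\ge(\ln d)/5$. □

The proof uses admissibility only on the support of the distributions. By the revelation principle, it therefore applies to every auction format, progressive or sealed-bid, in any Bayes–Nash equilibrium whose outcome always satisfies (1) for the true valuations.

## 5. RELATED WORK

Our equilibrium notion is that of Wurman and Wellman [24]. Bikhchandani and Ostroy [3] also require the seller to maximize revenue, and then need discriminatory prices in general. Parkes and Ungar [22] approach such prices by an ascending auction with myopic bidders. Blumrosen and Nisan [4] show that ascending auctions with anonymous bundle prices can lose a polynomial factor even when bidders are sincere. Their bound does not apply here, because our first round communicates by means other than demand at ascending prices.

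The closest work on incentives concerns dominant strategies and full efficiency. Pápai [21] proves that no Groves mechanism is envy-free for unrestricted valuations, and characterizes those that are envy-free for superadditive valuations. Cohen et al. [5] and Feldman and Lai [9] obtain both mechanisms and impossibility results for additive valuations with capacities. Goldberg and Hartline [14] study the same conflict for revenue from digital goods. On the Bayesian side, Fujinaka [11] combines efficiency, envy-freeness, and incentive compatibility for a single object. Goeree and Lien [13] show that no auction always selects core outcomes for the true valuations. Theorems 3 and 4 give the order of the worst-case loss for arbitrary monotone valuations with independent distributions.

Feldman, Gravin, and Lucier [7] let the seller form lots and obtain half the optimal welfare in a stronger equilibrium, with known valuations. Their posted prices [8] are anonymous and truthful, but a late buyer may envy an early one, and the guarantee weakens as complementarities grow. Our proof of (10) follows these papers in pricing at half the value, adding revenue to surplus, and using an independent copy of a valuation.

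Several other ingredients have earlier sources. Sampled surrogate types appear in the reductions of Hartline, Kleinberg, and Malekian [16] and of Bei and Huang [2], which rely on individual payments. Quint and Hendricks [23] study non-binding messages that select the participants of a single-item auction. The lot auction is the assignment mechanism of Leonard [17], for which Demange, Gale, and Sotomayor [6] give ascending procedures. Lemma 3 adapts the proof by Mossel, Niles-Weed, Sun, and Zadik [19] of the spread lemma [1, 10]. The harmonic values in Section 4 are the standard example separating welfare from revenue at a single price (see [15]). The committees and the incentive constraints turn that gap in revenue into a loss of welfare.

## 6. CONCLUSION

Anonymous bundle prices cost no welfare when valuations are known. When valuations are private and drawn independently from known distributions, the worst-case cost is a factor $\Theta(\log\min(m,n))$, with no restriction on complementarities. One non-binding round, followed by an assignment auction with reserve prices, attains this order.

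We do not know whether a comparable guarantee is possible with correlated valuations, or for an auctioneer that has only samples from the distributions. It would also be valuable to find a progressive procedure that discovers the lots and reserves for compactly represented valuations.
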